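# Sharp coefficient bounds for lift-and-project cutting planes for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Rossi and Smriglio generate cuts for the stable set problem from relaxations $\mathrm N_j(K,K)$, each of which keeps the part of the Lovász–Schrijver relaxation $\mathrm N(K,K)$ associated with one vertex $j$. They report that this localization improves the coefficients of the cuts, and they suggest exploiting the structure of the cut generating linear program. We determine the worst-case limits of both ideas for exact cut generation. For graphs with $n$ vertices and maximum degree at most $\Delta$, where $\Delta<n$ exceeds an absolute constant, facet coefficients need $\Theta(n\Delta\log\Delta)$ bits in the worst case for $\cap_j\mathrm N_j(K,K)$, and $\Theta(n^2\log\Delta)$ bits for $\mathrm N(K,K)$. For the stable set polytope itself, $O(n\log n)$ bits always suffice. The lower bounds hold for every cut from these relaxations that separates a certain point with denominator at most $n^2$, even if a semidefinite constraint is added. We also prove that separation over $\mathrm N_j(K,K)$ is as hard as general linear programming, already on triangle-free graphs of maximum degree three.

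**Keywords** Stable set problem · Lift-and-project · Facet coefficients · Cut generating linear program

**Mathematics Subject Classification** 90C10 · 90C57

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, and let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of its stable sets. Writing $x(C)=\sum_{i\in C}x_i$, the clique relaxation of this polytope is

$$K=\mathrm{QSTAB}(G)=\{x\in\mathbb R^V_+ : x(C)\le 1\text{ for every clique }C\}.$$

Keeping only the cliques with at most two vertices gives the edge relaxation $\mathrm{FRAC}(G)$.

Lovász and Schrijver [15] strengthen a relaxation by multiplying its inequalities in pairs, linearizing and projecting. Giandomenico, Letchford, Rossi and Smriglio [9] showed that the resulting polytope $\mathrm N(K,K)$ gives strong bounds on the stability number. To lower the cost, Giandomenico, Rossi and Smriglio [10] keep only the products associated with a vertex $j$, and separate over the projection $\mathrm N_j(K,K)$ by a cut generating linear program (CGLP). They prove that the *closure* $\cap_j\mathrm N_j(K,K)$ still implies the clique and antiweb inequalities and many web inequalities.

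Two issues raised in [10] motivate this paper. The first concerns the *dynamism* of a cut $\pi^Tx\le\pi_0$, that is, the ratio between the largest and the smallest nonzero $|\pi_i|$. In their experiments, cuts from $\mathrm N(K,K)$ often had large dynamism, while cuts from the closure were numerically well behaved. The second is whether structural properties of the CGLP allow faster cut generation.

We settle the worst case of the first issue up to constant factors in the exponent. Let $\Delta_0\le\Delta<n$, where $\Delta_0$ is an absolute constant. Over graphs with $n$ vertices and maximum degree at most $\Delta$, the largest dynamism of a facet is

$$\Delta^{\Theta(n\Delta)}\ \text{ for }\cap_j\mathrm N_j(K,K),\qquad \Delta^{\Theta(n^2)}\ \text{ for }\mathrm N(K,K).$$

For fixed $\Delta$, localization therefore reduces the length of the coefficients from quadratic to linear. Without a degree bound, both relaxations reach $n^{\Theta(n^2)}$, far beyond the bound $n^{n/2}$ that holds for every 0–1 polytope. No normalization or cut selection rule avoids this, because we exhibit a point with small denominator that only such cuts can separate. The point is extremely close to the relaxation, so the result concerns exact separation.

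On the second issue, we reduce the feasibility problem for arbitrary linear inequalities with integer data, with linear growth in size, to a single CGLP on a triangle-free graph of maximum degree three.

Section 2 recalls the relaxations and related work, and Sect. 3 proves the upper bounds. Section 4 encodes linear equations in a graph, and Sect. 5 uses this encoding for the lower bounds. Section 6 treats the CGLP, and Sect. 7 concludes.

## 2 Survey of relaxations and related results

### 2.1 The relaxations

A *factor* of $G$ is a variable $x_i$, or a form $1-x(C)$ where $C$ is a possibly empty clique. A point belongs to $\mathrm N(K,K)$ if it equals $(\mathcal L(x_i))_{i\in V}$ for a linear functional $\mathcal L$ on the polynomials of degree at most two such that

$$\mathcal L(1)=1,\qquad \mathcal L(x_i^2)=\mathcal L(x_i),\qquad \mathcal L(fg)\ge0\ \text{ for all factors }f,g. \tag{1}$$

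It suffices to check maximal cliques, since any other clique factor is a maximal clique factor plus a sum of variables. Requiring also $\mathcal L(f^2)\ge0$ for all affine $f$ gives the convex set $\mathrm N_+(K,K)$. This set lies in $\mathrm N_+(\mathrm{FRAC}(G))$, and hence in the theta body [15].

Let $V(j)$ be the neighborhood of $j$, let $\bar V(j)=V\setminus V(j)$, and let $V(X)=\cup_{i\in X}V(i)$. Let $\Omega(j)$ and $\bar\Omega(j)$ be the families of maximal cliques that contain and avoid $j$. Let $\bar E(C:C')$ be the set of non-edges with one end in $C$ and the other in $C'$. The formulation of [10] has nonnegative variables $x_i$ and $x_{ik}=x_{ki}$, with $x_{ik}=0$ on edges, and constraints

$$x(C\cup C')-\sum_{\{i,k\}\in\bar E(C:C')}x_{ik}\le1\qquad(C\in\Omega(j),\ C'\in\bar\Omega(j)), \tag{2}$$

$$\sum_{k\in C\setminus\{i\}}x_{ik}\le x_i\qquad(C\in\bar\Omega(j),\ i\in\{j\}\cup V(j)), \tag{3}$$

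$$\sum_{k\in C\setminus\{i\}}x_{ik}\le x_i\qquad(C\in\Omega(j),\ i\in\bar V(j)\cup V(\bar V(j))). \tag{4}$$

Its projection onto the original variables is $\mathrm N_j(K,K)$. We include the condition $x\in K$, which is redundant unless $j$ is adjacent to all other vertices. All these constraints are instances of (1), so

$$\mathrm{STAB}(G)\subseteq\mathrm N_+(K,K)\subseteq\mathrm N(K,K)\subseteq\cap_j\mathrm N_j(K,K)\subseteq K.$$

When the graph must be displayed, we write $\mathrm N_+^G$, $\mathrm N^G$ and $\mathrm N_j^G$.

**Lemma 1** *Suppose that each variable of $G$ is replaced by $0$, by $1$ or by a variable of a graph $H$, so that every factor of $G$ becomes zero or a factor of $H$. Then the corresponding affine map sends $\mathrm N^H$ into $\mathrm N^G$ and $\mathrm N_+^H$ into $\mathrm N_+^G$.*

*Proof* Compose $\mathcal L$ with the substitution. The defining conditions are preserved. □

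In particular, membership in either set survives setting a coordinate to zero, or adding a new vertex with value zero.

### 2.2 Related results

Multiplying the edge relaxation by the bounds $0\le x_i\le1$ yields only the odd cycle inequalities [15]. These have dynamism one and are separated by shortest paths [12]. For the stronger operators, research has concentrated on which inequalities are implied [9,10] and on how many rounds are needed [2,14]. We know of no earlier analysis of the worst-case coefficients of $\mathrm N(K,K)$ or of the closure.

The closest results concern 0–1 polytopes. Their facets have integer coefficients of absolute value at most $n^{n/2}$, and this is nearly attained (see Ziegler [17]). The examples come from the following theorem, which we also use.

> **Alon and Vũ [1].** The largest absolute value of an entry of $T^{-1}$, over all invertible $T\in\{0,1\}^{m\times m}$, is $m^{(1/2+o(1))m}$.

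Table 1 compares these facts with our bounds. The bounds exceeding $n\log n$ cannot be obtained from facets of $\mathrm{STAB}(G)$. They require control of the fractional part of the relaxation.

**Table 1** Logarithm of the worst-case dynamism of a facet ($\Delta_0\le\Delta<n$)

| Polytope | Degree at most $\Delta$ | All graphs |
|---|---|---|
| $\mathrm N(\mathrm{FRAC}(G))$ [15] | $0$ | $0$ |
| $\mathrm{STAB}(G)$ [17] | $O(n\log n)$ | $O(n\log n)$ |
| $\mathrm N_j(K,K)$ and $\cap_j\mathrm N_j(K,K)$ | $\Theta(n\Delta\log\Delta)$ | $\Theta(n^2\log n)$ |
| $\mathrm N(K,K)$ | $\Theta(n^2\log\Delta)$ | $\Theta(n^2\log n)$ |

Several structured linear programs are known to be as hard as general ones. Examples are two-commodity flow [5,13], three-way transportation [4] and the basic relaxations of various NP-hard problems [16]. Section 6 follows this line of work. Its target is separation over an integral polytope on which optimization takes only three bipartite stable set computations.

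## 3 Projection

The upper bounds follow from a standard determinant estimate.

**Theorem 1** *Let $G$ have maximum degree at most $\Delta$. The polytopes $\mathrm N_j(K,K)$ and $\cap_j\mathrm N_j(K,K)$ have descriptions with integer coefficients of absolute value at most $(q+1)(\Delta+1)^q$, where $q=n(\Delta+1)$. The same holds for $\mathrm N(K,K)$ with $q=\binom n2$.*

*Proof* Write the extended formulation, including its sign constraints, as $Ax+Dy\le d$, where $y$ lists the variables of the non-edges. All entries lie in $\{0,\pm1\}$. Every quadratic variable in (2)–(4) has an index in $\{j\}\cup V(j)$, so in each case we may assume that $D$ has at most $q$ columns. Each row of $D$ has at most $(\Delta+1)^2$ nonzero entries.

The projection is described by the inequalities $v^TAx\le v^Td$, where $v$ ranges over the extreme rays of $\{v\ge0:v^TD=0\}$. Such a ray has at most $q+1$ nonzero entries. By Cramer's rule it can be scaled so that these are absolute values of minors of $D$, with the empty minor equal to one. Hadamard's inequality bounds each minor by $(\Delta+1)^q$. For the closure, take the union of the descriptions. □

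## 4 The graph of a linear system

Consider a system of nonzero homogeneous equations $\sum_w r_wu_w=0$ with $r_w\in\{0,\pm1\}$, and let $\mathcal U$ be its solution space. Suppose the unknowns are partitioned into *blocks* of size at most $m$. An equation $r$ *involves* a block if it has a nonzero coefficient there. Let $S_r$ be four times the number of blocks that $r$ involves.

We build a graph $H$ whose clique equations enforce the system, and in which all small solutions survive the lifting. It has the following vertices.

- For each block $B$ and each $c\in\{1,2,3,4\}$, there is a *group* of *labels*
$$W(B,c)=\{(w,\sigma,c):w\in B,\ \sigma=\pm1\}.$$
- For each equation $r$, each block $B$ that it involves and each $c$, define two *ports*. One is the set of labels in $W(B,c)$ with $\sigma r_w>0$, and the other is the set with $\sigma r_w\ge0$. Ports count as distinct even when they coincide as sets, so $r$ has $2S_r$ ports. Each port $P$ has a *buffer* vertex $b_P$ and vertices $d_{P,1},\dots,d_{P,S_r}$.

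The vertices $d_{P,\nu}$ of one equation form a $2S_r\times S_r$ *array*. The edges of $H$ are those of the cliques

$$W(B,c),\qquad P\cup\{b_P\},\qquad\{b_P,d_{P,1},\dots,d_{P,S_r}\},\qquad\{d_{P,\nu}:P\text{ a port of }r\}. \tag{5}$$

These are exactly the maximal cliques. Indeed, buffers are pairwise nonadjacent, labels are not adjacent to array vertices, and a clique within an array lies in one row or one column. Moreover, every port is a nonempty proper subset of its group.

For a vector $z$ defined at least on the labels, put

$$U_w(z)=\tfrac18\sum_{c=1}^4\big(z_{(w,1,c)}-z_{(w,-1,c)}\big).$$

A label $(w,\sigma,c)$ of a block involved in $r$ lies in exactly $1+\sigma r_w$ ports of $r$. Hence, if $z$ has the same sum $\lambda$ on every group, then

$$\sum_{P\text{ port of }r}z(P)=S_r\lambda+8\sum_w r_wU_w(z). \tag{6}$$

Let $\chi^X$ denote the incidence vector of $X$. Associate with each vertex $i$ a nonnegative vector $\phi_i$ indexed by the labels:

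- for a label, $\phi_i$ is its unit vector;
- for $i=b_P$, where $P$ lies in the group $W$, $\phi_i=\chi^{W\setminus P}$;
- for $i=d_{P,\nu}$ in the array of $r$, $\phi_i=\chi^P/S_r$.

Let $\Phi$ be the matrix with rows $\phi_i^T$. For $u\in\mathcal U$, define

$$\bar z_{(w,\sigma,c)}=\frac1{2|B|}+\sigma u_w\quad(w\in B),\qquad z^u=\Phi\bar z.$$

The map $u\mapsto z^u$ is affine, and $U(z^u)=u$.

Cliques of labels are familiar from conflict graphs [7]. The proof below also borrows an idea from Grigoriev's knapsack bound [11]: moments of sampling without replacement can fix a sum of discrete variables at a fractional value.

**Theorem 2**

*(a) If $z\in\mathbb R^{V(H)}$ has sum one on every maximal clique, then $U(z)\in\mathcal U$.*

*(b) If $u\in\mathcal U$ and $\|u\|_\infty\le1/(16m)$, then $z^u$ has sum one on every maximal clique and belongs to $\mathrm N_+^H$.*

*Proof* (a) We have $z(P)=1-z_{b_P}=\sum_\nu z_{d_{P,\nu}}$. Summing over the ports of $r$ gives the total of its array, which is $S_r$. Now apply (6).

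(b) Write $z=z^u$. For a maximal clique $C$, the vector $\phi_C=\sum_{i\in C}\phi_i$ is either the incidence vector of a group or $S_r^{-1}\sum_P\chi^P$, where $P$ runs over the ports of an equation $r$. By (6), $z(C)=\phi_C^T\bar z=1$.

We construct a symmetric matrix $Y$ with

$$Y\ge0,\qquad Y-zz^T\succeq0,\qquad Y\chi^C=z\ \ (C\text{ maximal}),\qquad Y_{ii}=z_i. \tag{7}$$

The functional with moments $z$ and $Y$ then vanishes on every product containing a maximal clique factor. It is nonnegative on each $x_ix_k$ and on squares, so it certifies $z\in\mathrm N_+^H$.

*Step 1: the labels.* Fix a block of size $M$. The restriction $\mu$ of $\bar z$ to one of its groups is the same for all four groups, and its entries lie in $[\frac7{16M},\frac9{16M}]$. Define matrices of order $2M$ by

$$\Sigma=\operatorname{Diag}(\mu)-\mu\mu^T,\qquad \Xi_{(w,\sigma),(w',\sigma')}=\frac1{4M}\Big([w=w']-\frac1M\Big),$$

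where the bracket is one if its condition holds and zero otherwise. Let $\Theta$ be the matrix on all labels that equals $\Sigma$ within a group, $\Xi-\Sigma/3$ between two different groups of the same block, and zero between different blocks. Put $Y^0=\bar z\bar z^T+\Theta$.

First, $Y^0\ge0$. Within a group it equals $\operatorname{Diag}(\mu)$, and between blocks its entries are products of positive numbers. Between two groups of one block it equals

$$\tfrac43\mu\mu^T-\tfrac13\operatorname{Diag}(\mu)+\Xi.$$

This is nonnegative because $\frac43(\frac7{16M})^2\ge\frac1{4M^2}$ and $\frac13\cdot\frac9{16M}\le\frac1{4M}$.

Second, $\Theta\succeq0$. The part of $\Theta$ belonging to one block is orthogonally similar to the direct sum of $3\Xi$ and three copies of $\frac43\Sigma-\Xi$. For $f\in\mathbb R^{2M}$, let $\operatorname{Var}f$ be the variance of its entries under the uniform distribution. The number $f^T\Xi f$ is the variance of the $M$ averages $(f_{(w,1)}+f_{(w,-1)})/2$. Thus

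$$0\le f^T\Xi f\le\operatorname{Var}f,\qquad f^T\Sigma f=\min_t\sum_i\mu_i(f_i-t)^2\ge\tfrac78\operatorname{Var}f.$$

Since $\frac43\cdot\frac78>1$, both matrices are positive semidefinite.

Third, $\Theta\phi_C=0$ for every maximal clique $C$. Each row of $\Theta$ has sum zero on every group, since $\Sigma\mathbf1=\Xi\mathbf1=0$. Adding the restrictions of a row to the four groups of its own block gives a row of $3\Xi$, whose entries do not depend on $\sigma'$. So $U$ vanishes on every row of $\Theta$, and (6) with $\lambda=0$ proves the claim. Consequently $Y^0\phi_C=\bar z$.

*Step 2: the other vertices.* By Step 1, the matrix $Y^1=\Phi Y^0\Phi^T$ satisfies the first three conditions in (7). Its diagonal is correct at labels and buffers, because $Y^0$ equals $\operatorname{Diag}(\mu)$ within each group. It remains to correct the arrays.

Fix an equation $r$ and put $S=S_r$. For two of its ports let $R_{PP'}=(\chi^P)^TY^0\chi^{P'}$. Then $R\ge0$ and $R_{PP}=z(P)$. Applying $Y^0\phi_C=\bar z$ to a column of the array gives $\sum_{P'}R_{PP'}=Sz(P)$. Hence

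$$F=S\operatorname{Diag}\big((z(P))_P\big)-R$$

is symmetric, with zero row sums and nonpositive off-diagonal entries. Therefore $F\succeq0$.

On this array $Y^1$ equals $R\otimes J/S^2$, where $J$ is the all-ones matrix of order $S$. Add to it the positive semidefinite matrix

$$\frac1{S(S-1)}\,F\otimes(I-J/S).$$

The entry at $(d_{P,\nu},d_{P',\nu'})$ becomes $z(P)/S$ if both indices agree, zero if exactly one agrees, and $R_{PP'}/(S(S-1))$ otherwise. So the diagonal is now correct and all entries are nonnegative. A maximal clique meets the array in a full row, a full column or not at all, and both tensor factors annihilate $\mathbf1$. The clique sums are therefore unchanged. Correcting every array in this way gives (7). □

## 5 On the coefficients of the closure $\cap_j\mathrm N_j(K,K)$

We now choose a system that multiplies a number by a large constant $\Gamma$. The extended formulation holds a separate solution of this system for each vertex of an auxiliary path. Linking these solutions in series uses the same graph $H$ many times and produces a high power of $\Gamma$.

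### 5.1 The construction

By the theorem of Alon and Vũ, there is $m_0\ge7$ such that for each $m\ge m_0$ some invertible $T\in\{0,1\}^{m\times m}$ has an inverse with an entry of absolute value at least $m^{m/3}$. Permute rows and columns so that $\gamma=(T^{-1})_{11}$ is an entry of largest absolute value. Fix an even $h\ge2$ and an integer $p\ge1$, and put

$$\Gamma=\gamma^h\ge m^{mh/3}>8.$$

The system has $h$ blocks $v^1,\dots,v^h$ of size $m$. It also has $4p+1$ singleton blocks, called *outputs*: $s_0,\dots,s_p$ and $t_l,f_l,g_l$ for $1\le l\le p$. The equations are

$$s_0=\dots=s_p,\qquad t_1=\dots=t_p,\qquad f_1=\dots=f_p,\qquad g_1=\dots=g_p,$$

$$Tv^1=t_1e_1,\qquad Tv^l=v_1^{l-1}e_1\quad(2\le l\le h),$$

$$s_0+t_1+f_1=0,\qquad s_0+v_1^h+g_1=0.$$

Here $e_1$ is the first unit vector, and the first line is imposed between consecutive terms.

The solutions $u(s,t)$ are parametrized by the common values $s$ of the $s_l$ and $t$ of the $t_l$. They satisfy $v^l=\gamma^{l-1}t\,T^{-1}e_1$, and hence

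$$f_l=-(s+t),\qquad g_l=-(s+\Gamma t),\qquad\|u(s,t)\|_\infty\le|s|+\Gamma|t|. \tag{8}$$

Let $H$ be the graph of this system. Add a disjoint path with vertices $1,\dots,2p$, and assign to each output $w$ a clique $C(w)$ of the path:

$$C(s_0)=\{1\},\qquad C(s_l)=\{2l,2l+1\}\ \ (0<l<p),\qquad C(s_p)=\{2p\},$$

$$C(t_l)=\{2l-1,2l\},\qquad C(f_l)=\{2l-1\},\qquad C(g_l)=\{2l\}.$$

For each output $w$ and each $c\in\{1,2,3,4\}$, add a *test* vertex $q_{w,c}$ adjacent to $C(w)$ and to the label $(w,-1,c)$. Call the resulting graph $G$. Let $G^+$ be obtained by adding a vertex $j$ adjacent to all path and test vertices. Either graph may be padded with isolated vertices, which always receive value zero.

There are $mh+4p+1$ unknowns, each with eight labels. There are $mh+4p-1$ equations. Each involves at most three blocks and so contributes at most $24\cdot13$ vertices. Before padding, therefore,

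$$|V(G^+)|\le320mh+1300p. \tag{9}$$

Each block is involved in at most $m+1$ equations. Labels thus have degree at most $4m+2$, buffers at most $2m+11$, and the remaining vertices other than $j$ at most $35$. So all degrees are at most $5m$, except that $j$ has degree $18p+4$.

Put $\lambda=1/(2p+1)$. Let $\bar x$ equal $z^0$ on $H$, $\lambda$ on the path and zero at $j$, and let

$$\bar x_{q_{w,c}}=\tfrac12\big(1-\lambda|C(w)|\big).$$

Let $Q$ and $Q'$ be the sets of four test vertices of $s_0$ and of $s_p$, respectively. We study the plane

$$x(\xi,\eta)=\bar x+\lambda\xi\,\chi^Q+\lambda\eta\,\chi^{Q'}.$$

For $G$, the coordinate $j$ is omitted.

**Lemma 2** *If $x(\xi,\eta)$ belongs to $\mathrm N_j^{G^+}$ or to $\mathrm N^G$, then $\Gamma^p\xi+\eta\le0$.*

*Proof* By Lemma 1, a point of $\mathrm N^G$ extended by $x_j=0$ lies in $\mathrm N^{G^+}\subseteq\mathrm N_j^{G^+}$. So it suffices to consider a solution of (2)–(4) for $G^+$ that projects to $x=x(\xi,\eta)$.

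Let $C'$ be a clique in (5). It is still maximal in $G^+$, and $x(C')=1$. By (3), the numbers

$$\delta_i=x_i-\sum_{k\in C'}x_{ik}\qquad(i\in\{j\}\cup V(j))$$

are nonnegative. Every $C\in\Omega(j)$ is disjoint from $H$, so (2) reads $\sum_{i\in C}\delta_i\le0$. Hence all $\delta_i$ vanish.

It follows that $x_{jk}=0$ for $k\in V(H)$. It also follows that, for each path vertex $a$, the vector $(x_{ak}/\lambda)_{k\in V(H)}$ has sum one on every maximal clique of $H$. By Theorem 2(a), its image under $U$ is a solution $u^a=u(\alpha_a,\beta_a)$. For an output $w$, whose groups have two labels each, the definition of $U$ gives

$$\tfrac14\sum_c x_{a,(w,-1,c)}=\lambda\big(\tfrac12-u_w^a\big).$$

Now apply (2) to the maximal cliques $C(w)\cup\{q_{w,c},j\}$ and $\{q_{w,c},(w,-1,c)\}$:

$$x_{q_{w,c}}+\lambda|C(w)|+\tfrac12-\sum_{a\in C(w)}x_{a,(w,-1,c)}\le1.$$

The value $x_{q_{w,c}}$ does not depend on $c$, so averaging over $c$ yields

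$$x_{q_{w,c}}\le\bar x_{q_{w,c}}-\lambda\sum_{a\in C(w)}u_w^a. \tag{10}$$

Put $\alpha_0=\xi$. Using (10) for $g_l$, $t_l$, $f_l$ and $s_{l-1}$, in this order, gives

$$\alpha_{2l}\ge-\Gamma\beta_{2l}\ge\Gamma\beta_{2l-1}\ge-\Gamma\alpha_{2l-1}\ge\Gamma\alpha_{2l-2}\qquad(1\le l\le p).$$

Finally, (10) for $s_p$ gives $-\eta\ge\alpha_{2p}\ge\Gamma^p\xi$. □

**Lemma 3** *For $0\le\eta\le1/(128m)$, the point $x(-\Gamma^{-p}\eta,\eta)$ belongs to $\mathrm N_+(K,K)$, for both $G$ and $G^+$.*

*Proof* Fix $a\in\{0,1,\dots,2p\}$ and consider the following substitution.

- The variables of $H$ are kept.
- Path vertex $a$ is set to one if $a\neq0$. All other path vertices, the padding vertices and $j$ are set to zero.
- The variable of $q_{w,c}$ is set to zero if $a\in C(w)$, and is replaced by the variable of $(w,1,c)$ otherwise.

We check the hypothesis of Lemma 1. A clique meeting both $H$ and the rest of the graph is a pair $\{q_{w,c},(w,-1,c)\}$, and its factor becomes a clique factor of $H$. A clique disjoint from $H$ contains at most one test vertex. Its factor becomes zero if it contains $a$, and otherwise becomes $1$ or $1-x_{(w,1,c)}$. The other factors are immediate.

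By Lemma 1 and Theorem 2(b), the image $x[a,u]$ of $z^u$ lies in $\mathrm N_+(K,K)$ whenever $u\in\mathcal U$ and $\|u\|_\infty\le1/(16m)$.

Put $\xi=-\Gamma^{-p}\eta$. For $1\le l\le p$ choose

$$u^{2l-1}=u(-\Gamma^{l-1}\xi,\ \Gamma^{l-1}\xi),\qquad u^{2l}=u(\Gamma^l\xi,\ -\Gamma^{l-1}\xi),$$

and let $u^0=-\sum_{a=1}^{2p}u^a$. By (8), both $u^{2l-1}$ and $u^{2l}$ have norm at most $2\Gamma^{l-p}\eta$. Hence every $u^a$, including $u^0$, has norm at most $8\eta\le1/(16m)$. By convexity,

$$x=\lambda\sum_{a=0}^{2p}x[a,u^a]\in\mathrm N_+(K,K).$$

Since the $u^a$ sum to zero, $x$ agrees with $\bar x$ outside the test vertices, and

$$x_{q_{w,c}}=\lambda\sum_{a\notin C(w)}\big(\tfrac12+u_w^a\big)=\bar x_{q_{w,c}}-\lambda\sum_{a\in C(w)}u_w^a.$$

The last sum equals $-\xi$ for $w=s_0$ and $\Gamma^p\xi=-\eta$ for $w=s_p$. It is zero for every other output. Thus $x=x(\xi,\eta)$. □

### 5.2 The lower bounds

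**Theorem 3** *There are absolute constants $\Delta_0$ and $\kappa>0$ such that the following holds whenever $\Delta_0\le\Delta<n$.*

*(a) Some graph with $n$ vertices and maximum degree at most $\Delta$ has a vertex $j$ and a point $x^*\in K\setminus\mathrm N_j(K,K)$ such that every inequality valid for $\mathrm N_+(K,K)$ and violated by $x^*$ has dynamism at least $\Delta^{\kappa n\Delta}$.*

*(b) Some graph with $n$ vertices and maximum degree at most $\Delta$ has a point $x^*\in K\setminus\mathrm N(K,K)$ such that every inequality valid for $\mathrm N_+(K,K)$ and violated by $x^*$ has dynamism at least $\Delta^{\kappa n^2}$.*

*In both cases the coordinates of $x^*$ have a common denominator at most $n^2$.*

*Proof* Use $G^+$ for (a) and $G$ for (b). Let $\varepsilon=1/(256m)$ and $x^*=x(0,\varepsilon)$. By Lemma 2, $x^*$ lies outside $\mathrm N_j^{G^+}$ and $\mathrm N^G$, respectively.

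Let $\pi^Tx\le\pi_0$ be valid for $\mathrm N_+(K,K)$ and violated by $x^*$. Replace its negative coefficients by zero. The inequality stays valid by Lemma 1, it stays violated since $x^*\ge0$, and its dynamism does not increase. So assume $\pi\ge0$.

By Lemma 3, the inequality holds at $x(0,0)$ and at $x(-2\varepsilon\Gamma^{-p},2\varepsilon)$. Comparing each of these points with $x^*$ gives

$$\pi(Q')>0,\qquad\pi(Q)>\tfrac12\Gamma^p\pi(Q').$$

Since $|Q|=4$, the dynamism exceeds

$$\Gamma^p/8\ge m^{pmh/3}/8.$$

This number is greater than one. Hence $x^*$ violates no clique inequality, and $x^*\in K$.

Now choose

$$m=\Big\lfloor\frac{\Delta}{1280}\Big\rfloor,\qquad h=2\Big\lfloor\frac n{1280m}\Big\rfloor,$$

with $p=\lfloor\Delta/2600\rfloor$ in (a) and $p=\lfloor n/2600\rfloor$ in (b). For $\Delta_0$ large enough we have $m\ge m_0$, $h\ge2$ and $p\ge1$. Also $n/1280\le mh\le n/640$.

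By (9) the graph has at most $n$ vertices, and we pad it to exactly $n$. Its degrees are at most $\Delta$. The quantity $pmh\log m$ is $\Omega(n\Delta\log\Delta)$ in (a) and $\Omega(n^2\log\Delta)$ in (b). Finally, every $S_r$ divides $24$, so $768m(2p+1)\le n^2$ is a common denominator of $x^*$. □

The point $x^*$ violates some facet of each polytope that excludes it. Theorems 1 and 3 therefore give the following.

**Corollary 1** *Let $\Delta_0\le\Delta<n$. Over graphs with $n$ vertices and maximum degree at most $\Delta$, the largest dynamism of a facet is $\Delta^{\Theta(n\Delta)}$ for $\mathrm N_j(K,K)$ and for $\cap_j\mathrm N_j(K,K)$, and $\Delta^{\Theta(n^2)}$ for $\mathrm N(K,K)$. The same estimates hold for the largest coefficient of a facet scaled to coprime integers.*

Theorem 3 is not limited to facets. It covers every cut derived from a subcollection of the cliques, under any normalization of the CGLP. It also covers cuts derived from the theta body or from $\mathrm N_+(\mathrm{FRAC}(G))$.

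## 6 On the hardness of the cut generating linear program

When all maximal cliques are used, the CGLP of [10] decides whether a given nonnegative point lies in $\mathrm N_j(K,K)$. On graphs of maximum degree three it has $O(n)$ nonzero entries. We show that even these programs are as hard as general ones.

The first step observes that (2)–(4) contain the three-term disjunction on an edge, a special case of the clique disjunctions of [3].

**Lemma 4** *Let $G$ be triangle-free, and let $\{i,j\}$ be an edge such that $G'=G-\{i,j\}$ is bipartite and has no isolated vertex. Then $\mathrm N_j(K,K)=\mathrm{STAB}(G)$.*

*Proof* Take $x\in\mathrm N_j(K,K)$ and a corresponding solution of (2)–(4). Put $(\lambda_1,\lambda_2,\lambda_3)=(x_i,x_j,1-x_i-x_j)$, and for $k\in V(G')$ let

$$y_k^1=x_{ik},\qquad y_k^2=x_{jk},\qquad y_k^3=x_k-x_{ik}-x_{jk}.$$

The vertex $k$ lies on an edge of $G'$, whose ends cannot both be adjacent to $j$. Hence (4) applies to $k$ and $C=\{i,j\}$, and gives $y_k^3\ge0$.

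For each edge $\{k,l\}$ of $G'$, constraints (3) and (2) give $y_k^c+y_l^c\le\lambda_c$ for $c=1,2,3$. As $G'$ is bipartite, $y^c\in\lambda_c\mathrm{STAB}(G')$. Moreover, $y^1$ vanishes on the neighbors of $i$, and $y^2$ on those of $j$. Thus $x$ is a convex combination of stable sets that contain $i$, contain $j$, or contain neither. □

**Theorem 4** *Let $Ay\le b$ be a system with integer data whose nonzero entries have $\ell$ binary digits in total. With $O(\ell)$ word operations, one can construct*

- *a triangle-free graph $G$ with $O(\ell)$ vertices and maximum degree three,*
- *an edge $\{i,j\}$ satisfying the hypotheses of Lemma 4, and*
- *a point $x^*\in[0,1]^V$ whose coordinates are multiples of $1/12$,*

*such that the system has a real solution if and only if $x^*\in\mathrm N_j(K,K)=\mathrm{STAB}(G)$.*

*Proof* *Step 1: a normal form.* As in [13,16], we first reduce to equations with three terms. The unknowns will be $z_a\in[0,1]$, and each equation will have the form

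$$z_a+z_b+z_c=\beta,\qquad\beta\in\{3/2,\,3\}, \tag{11}$$

with repeated indices allowed.

In terms of $\zeta=2z-1\in[-1,1]$, these equations express $\zeta_a+\zeta_b+\zeta_c=0$ and $\zeta_a=1$. They therefore express zero, negation, addition, doubling and halving, each with a constant number of equations. Introducing an unknown equal to $1-\zeta_a$ expresses $\zeta_a\ge0$.

All minors of $(A,b)$ have absolute value at most $2^\ell$, so a feasible system has a solution with $\|y\|_\infty\le2^\ell$. Generate $\tau=2^{-2\ell}$ by halving, and introduce unknowns for $\tau y$. Evaluate $\tau b-A(\tau y)$ by doubling and adding along the binary digits of the data, and require the results to be nonnegative. For a solution as above, all intermediate values lie in $[-1,1]$. This gives $O(\ell)$ equations (11) that are solvable exactly when $Ay\le b$ is.

*Step 2: profiles.* We set $x_i^*=x_j^*=1/3$ and call $3x_v^*$ the *weight* of $v$. The graph $G-\{i,j\}$ will be bipartite, with a left and a right side. By the decomposition in Lemma 4, $x^*\in\mathrm{STAB}(G)$ if and only if each vertex $v$ can be given a *profile* $\rho_v\in[0,1]^3$, with coordinate sum equal to its weight, such that

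$$\rho_i=e_1,\qquad\rho_j=e_2,\qquad\rho_v+\rho_{v'}\le\mathbf1\ \text{ on every edge}.$$

Coordinates of profiles are indexed modulo three.

Join $i$ to $j$ by an edge and by two further paths. Each path has five internal vertices, of weights $2,1,1,1,2$. Their profiles are forced to be

$$\mathbf1-e_1,\quad e_1,\quad e_3,\quad e_2,\quad\mathbf1-e_2.$$

Start one path on the left and the other on the right. Each side then contains a vertex with profile $e_c$, for each $c$. To *pin* a new vertex at $c$, join it to that vertex on the opposite side. This forces coordinate $c$ of its profile to be zero.

*Step 3: the unknowns.* For each unknown, create a cycle $u_1w_1u_2w_2\dots u_6w_6$, with the $u_l$ on the left. Give $u_l$ weight one and pin it at $l+2$. Its profile is then

$$\theta_le_l+(1-\theta_l)e_{l+1},\qquad 0\le\theta_l\le1.$$

Pin $w_l$ at $l+1$. It admits a profile exactly when its weight is at most $1-\theta_l+\theta_{l+1}$, where $\theta_7=\theta_1$.

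Give $w_1,\dots,w_6$ the weights $1,1,\frac32,1,1,\frac12$. The weights and their upper bounds both sum to six, so all six bounds must be tight. The possible values are therefore exactly

$$\theta_1=\theta_2=\theta_3=\frac z2,\qquad\theta_4=\theta_5=\theta_6=\frac{1+z}2,\qquad z\in[0,1].$$

*Step 4: the equations.* For each equation (11), add two right vertices.

The first has weight $\beta/2$. It is adjacent to $u_1$ of $z_a$, to $u_2$ of $z_b$ and to $u_3$ of $z_c$. The coordinatewise maximum of these three profiles is $\mathbf1-\frac12(z_c,z_a,z_b)$. So the new vertex admits a profile exactly when $z_a+z_b+z_c\ge\beta$.

The second has weight $(3-\beta)/2$. It is adjacent to $u_4$ of $z_a$, to $u_5$ of $z_b$ and to $u_6$ of $z_c$. The maximum is now $\frac12(\mathbf1+(z_a,z_b,z_c))$, and the condition is $z_a+z_b+z_c\le\beta$.

Hence profiles exist exactly when the equations (11) have a solution with all unknowns in $[0,1]$.

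*Step 5: the degrees.* We use the standard stretching of a vertex (see [14]). Replace each vertex of degree $d>3$ and weight $\omega$ by a path with $2d-1$ vertices, of weights $\omega,3-\omega,\dots,\omega$. Attach one of its former edges to each odd-numbered vertex of the path. Consecutive profiles must sum to $\mathbf1$, so all odd-numbered vertices have the same profile. Feasibility is unchanged, and $G-\{i,j\}$ remains bipartite without isolated vertices.

Each of $i$ and $j$ has three pairwise nonadjacent neighbors, so $G$ is triangle-free. It has $O(\ell)$ vertices, and all weights are multiples of $1/4$. Lemma 4 completes the proof. □

The construction can also be carried out in logarithmic space. Feasibility of linear inequalities is P-hard [6] and is decidable in polynomial time, so we obtain the following.

**Corollary 2** *On triangle-free graphs of maximum degree three, membership in each of $\mathrm N_j(K,K)$, $\cap_j\mathrm N_j(K,K)$ and $\mathrm N(K,K)$ is P-complete, even for points whose coordinates are multiples of $1/12$.*

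The graphs of Theorem 4 become bipartite when two vertices are deleted. When deleting one vertex suffices, the bounds, edge inequalities and odd cycle inequalities describe $\mathrm{STAB}(G)$ [8], and separation reduces to shortest paths.

## 7 Conclusions

For degree bound $\Delta_0\le\Delta<n$, localizing the products at a vertex reduces the worst-case length of facet coefficients by a factor $\Theta(n/\Delta)$, and by no more. This gives a worst-case counterpart to the numerical advantage observed in [10], and shows that the advantage is only a constant factor when the degree is unrestricted. Moreover, an exact method for the CGLP on graphs of maximum degree three would decide arbitrary linear systems of comparable size.

The constants in Theorem 3 have not been optimized, and the theorem makes no prediction for the benchmark graphs of [10]. It also has no analogue for separation within a fixed tolerance $\epsilon$. Indeed, rounding the coefficients of a nonnegative cut $\pi^Tx\le1$ down to multiples of $\epsilon/n$ preserves validity and loses at most $\epsilon$ of its violation. We leave open whether facets of $\mathrm N(K,K)$ need quadratically many bits already for maximum degree three.
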